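# Exact convergence rates of Kronecker neural networks: A scaling law and near-minimax guarantees for adaptive activation functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast gradient flow trains a wide two-layer Kronecker neural network with the adaptive activation $\alpha\,\mathrm{erf}(\omega z/\sqrt2)$. For targets with a power-law spectrum of smoothness $s$, the loss at time $T$ equals $T^{-s/(s+\chi)}$ up to logarithmic factors, with an explicit $\chi\ge1$. The law covers function approximation and a physics-informed Helmholtz loss on the sphere, in every dimension. In low dimensions $\chi=1$, so a jump discontinuity is learned at the rate $T^{-1/3}$. With the slope $\omega$ frozen, the decay is at best logarithmic. For noisy samples, the same flow reaches zero loss at an inverse-polynomial exponential rate on arbitrary separated inputs. For uniform inputs, it passes through an estimator that is minimax optimal over Sobolev classes up to logarithms, without being told the smoothness. All results hold at polynomial width. They rest on a conservation law that ties the slope to the Hermite degrees of the weight displacement.

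## 1. Introduction

Smooth activation functions are standard in scientific machine learning, where the loss often contains derivatives of the network [4]. They also suffer from a severe form of spectral bias [5]. A wide network follows the gradient flow of a fixed kernel [6, 7], and for an analytic activation the eigenvalues of this kernel decay faster than any power. Only very smooth functions can then be learned in polynomial time [8, 9].

Adaptive activation functions are a widely used remedy. Jagtap, Kawaguchi and Karniadakis [2, 3] added a trainable slope. Jagtap, Shin, Kawaguchi and Karniadakis [1] placed this device in the framework of Kronecker neural networks (KNNs), whose neurons share the activation $\sum_{k=1}^K\alpha_k\phi_k(\omega_kz)$. Their experiments show lasting gains with very few terms. Their theory gives an advantage over feed-forward networks on an unquantified initial time interval, and a convergence theorem in which $\omega$ is frozen and $K$ is at least the sample size. It leaves open how much is gained over the whole of training, what $\alpha$ and $\omega$ each contribute, and whether the learned activation generalizes.

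We answer these questions for the two-layer KNN with $K=1$ and the error-function sigmoid. This network represents exactly the same functions as its feed-forward counterpart, so every gain is due to the dynamics. Our findings are as follows.

- We prove matching upper and lower bounds on the loss, and so obtain the exact exponent of convergence. The slope turns a logarithmic rate into a power law. The amplitude improves the exponent only above a critical dimension.
- We prove global convergence on arbitrary separated inputs with randomly perturbed labels. Width and time are polynomial, and no eigenvalue assumption is made.
- We prove that the flow finds a statistically near-optimal activation by itself: one of its checkpoints attains the minimax rate up to logarithms.

Exact loss exponents for fixed ReLU kernels were derived by Velikanov and Yarotsky [10]. Several works change the kernel. Allerbo [11] shrinks its bandwidth by an external rule, and van der Vaart and van Zanten [12] obtain adaptive rates from a prior on the bandwidth. Li and Lin [13] train one scale per eigenfunction in a sequence model. Bordelon, Atanasov and Pehlevan [14] compute improved exponents in a solvable model of feature learning. Here a single scalar couples all frequencies of a finite network and is driven only by the training loss. We know of no published exact rate or minimax guarantee for gradient flow with a trained activation function.

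Section 2 gives the setup and the conservation laws, and Section 3 the theorems. Section 4 works out two examples, and Section 5 summarizes. The proofs are in the appendices.

## 2. Mathematical Setup and Wide Kronecker Networks

The inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, with uniform probability measure $\nu_0$. Following the normalization of [1], we absorb the bias by putting $\tilde x=(x,1)/\sqrt2$. Then
$$\kappa(x,x'):=\tilde x\cdot\tilde x'=1-|x-x'|^2/4 .$$
For functions, $\|\cdot\|$ is the norm of $L^2(\nu_0)$ and $\|\cdot\|_\nu$ that of $L^2(\nu)$. Write $\bar k=k+1$. Let $\Pi_k$ project onto the spherical harmonics of degree $k$, a space of dimension $d_k\lesssim\bar k^{d-1}$. Let $\mathcal P_k$ be the range of $\Pi_{\le k}$, that is, the polynomials of degree at most $k$. We set $f_k=\Pi_{\le k}f$ and $\|f\|_{H^s}^2=\sum_k\bar k^{2s}\|\Pi_kf\|^2$.

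The network is
$$u(x)=\frac{\alpha}{\sqrt N}\sum_{i=1}^Nc_i\,\phi(\omega\,v_i\cdot\tilde x),\qquad\phi(z)=\mathrm{erf}(z/\sqrt2),\tag{1}$$
with weights $\theta=(\theta_i)$, $\theta_i=(c_i,v_i)$. Let $\mathcal D$ be either the identity, of order $\rho=0$, or the Helmholtz operator $\Delta_{\mathbb S^d}+a$, of order $\rho=2$, where $a$ is not an eigenvalue of $-\Delta_{\mathbb S^d}$. On harmonics of degree $k$ it acts as a number $\mu_k$ with $|\mu_k|\asymp\bar k^\rho$.

Given a probability measure $\nu$ and $y\in L^2(\nu)$, put $r=\mathcal Du-y$ and $L=\frac12\|r\|_\nu^2$. We study the gradient flow
$$\dot\theta=-\nabla_\theta L,\qquad\dot\omega=-\partial_\omega L,\qquad\dot\alpha=-\zeta\,\partial_\alpha L,\qquad\zeta\in\{0,1\}.\tag{2}$$
For $\zeta=1$ every parameter of the KNN is trained. For $\zeta=0$ we obtain the layer-wise adaptive activation (L-LAAF) used in the experiments of [1]. The speed $V=(|\dot\theta|^2+\dot\omega^2+\dot\alpha^2)^{1/2}$ satisfies $\dot L=-V^2$. Hence
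$$\int_{t_1}^{t_2}V\,dt\le\sqrt{(t_2-t_1)\,(L(t_1)-L(t_2))},\tag{3}$$
and the flow exists for all time.

Unless called absolute, constants may depend on the fixed data of the problem: $d$, $\mathcal D$, the activation, the smoothness, the noise level and the constants in Assumption 3.2. They never depend on width, time or sample size.

### 2.1. Conservation laws

Let $\mathrm{sign}=\sum_{n\text{ odd}}\beta_n\mathrm{He}_n$ in orthonormal Hermite polynomials. Then $\sum\beta_n^2t^n=\frac2\pi\arcsin t$, so the numbers $b_n=(1+n)\beta_n^2$ satisfy
$$b_n\asymp n^{-1/2},\qquad b_n\le6b_{n+2}.$$
All sums over $n$ run over the odd positive integers.

Since $\phi(\omega z)=\mathbb E\,\mathrm{sign}(\omega z+g)$ for a standard Gaussian $g$, Mehler's formula gives
$$\phi(\omega z)=\sum_n\beta_nq^n\mathrm{He}_n(z),\qquad q=\frac{\omega}{\sqrt{1+\omega^2}},\qquad\frac{d\log q}{d\omega}=\frac1{\omega(1+\omega^2)}.\tag{4}$$
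For $\omega\ge\frac12$ we have $q^2\ge\frac15$ and $e^{-1/\omega^2}\le q^2\le e^{-1/(5\omega^2)}$. For $c=\pm1$ and standard Gaussian $v$, orthogonality of the Hermite polynomials (as in [15]) yields
$$\mathbb E\;\nabla_{c,v}[c\,\phi(\omega'v\cdot\tilde x')]\cdot\nabla_{c,v}[c\,\phi(\omega v\cdot\tilde x)]=\sum_nb_n(qq')^n\kappa(x,x')^n.\tag{5}$$

Accordingly, on $\mathcal H=\bigoplus_n(\mathbb R^{d+2})^{\otimes n}$ we define
$$B_\omega h=\mathcal D\sum_n\sqrt{b_n}\,q^n\langle h_n,\tilde x^{\otimes n}\rangle,\qquad A=\alpha B_\omega,\qquad\mathcal Nh=(nh_n)_n .$$
To a trajectory of (2) we attach the curve
$$\dot h=-A^*r,\qquad h(0)=0,\tag{6}$$
where the adjoint refers to $L^2(\nu)$. It represents the displacement of the weights.

At infinite width $\mathcal Du=Ah$. By (4), $\partial_\omega B_\omega=B_\omega\mathcal N/(\omega(1+\omega^2))$. Therefore $\omega(1+\omega^2)\dot\omega=\langle\dot h,\mathcal Nh\rangle$ and $\alpha\dot\alpha=\zeta\langle\dot h,h\rangle$. Starting from $\alpha=\omega=1$, these integrate to
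$$(1+\omega^2)^2=4+2\langle h,\mathcal Nh\rangle,\qquad\alpha^2=1+\zeta\|h\|^2.\tag{7}$$
Lemma A.1 proves (7) at finite width, up to a small error.

The second identity is the familiar balancedness of consecutive layers [16]. The first is the key to this paper. Fitting a frequency above $\omega$ requires a large displacement, and by (7) the weights cannot move far unless the slope grows.

## 3. Gradient Flow Analysis

We use the paired initialization of [17], for which the initial output vanishes.

**Assumption 3.1.** The width $N$ is even and $\alpha(0)=\omega(0)=1$. For $i\le N/2$, the vectors $v_i(0)=v_{i+N/2}(0)$ are independent standard Gaussians, independent of the data, and $c_i(0)=-c_{i+N/2}(0)=1$.

We first consider noiseless targets of finite smoothness.

**Assumption 3.2.** For some $s>0$, $\|\Pi_kf\|^2+\|\Pi_{k+1}f\|^2\asymp\bar k^{-2s-1}$ for all $k\ge0$.

**Theorem 3.3 (scaling law).** *Suppose Assumptions 3.1 and 3.2 hold, with $\nu=\nu_0$ and $y=f$. Put*
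$$\chi=\max\Big\{1,\ \frac{d-1-2\rho-2s}{2(1+\zeta)}\Big\}.$$
*There is a constant $C$ such that, for $T\ge C$ and $N\ge T^C$, with probability at least $1-1/T$,*
$$(\log T)^{-C}\le T^{s/(s+\chi)}L(T)\le(\log T)^C .$$
*If $\chi=1$, the same two bounds hold for $T^{-1/(2s+2)}\omega(T)$.*

*Proof.* See Appendix A.

When $\chi=1$, the exponent $s/(s+1)$ depends on neither the dimension nor the operator. In sufficiently high dimension, training the amplitude improves the exponent from $\beta=2s/(d-1-2\rho)$ to $2\beta/(1+\beta)$. The same relation was found for a different model in [14].

Without the trainable slope there is no power law, for any of the usual analytic sigmoids.

**Proposition 3.4.** *Replace $\phi$ by any activation that is bounded and holomorphic in a strip around $\mathbb R$, such as erf, tanh or sine. Freeze $\omega=1$, and let $\zeta\in\{0,1\}$. Suppose Assumption 3.1 holds, $T\ge\max\{2,L(0)\}$ and $N\ge T^8$. With probability at least $1-1/T$, at every time $t\le T$ the network is uniformly within $C/T$ of a polynomial of degree at most $C\log^2T$. In the setting of Theorem 3.3, this gives $L(T)\gtrsim(\log T)^{-4(s+\rho)}$ for large $T$.*

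*Proof.* See Appendix D.

We turn to finite data. In the next two theorems $\mathcal D$ is the identity, $\nu$ is the empirical measure of $x_1,\dots,x_m$, and the $\xi_j$ are independent standard Gaussians, independent of the inputs.

**Theorem 3.5 (global convergence).** *Let $m\ge2$ and $\delta,\sigma,\eta\in(0,1]$. Suppose Assumption 3.1 holds and $|x_i-x_j|\ge\delta$ for $i\ne j$. Let $y_j=y_j^0+\sigma\xi_j$, with arbitrary fixed $|y_j^0|\le m$. Put $M=md/(\delta\sigma\eta)$. There is an absolute constant $C$ such that, if $N\ge M^C$, then with probability at least $1-\eta$,*
$$L(t)\le L(0)\exp(-t/M^C)\qquad\text{for all }t\ge0 .$$

*Proof.* See Appendix B.

This is a smoothed analysis in the sense of [18]. Convergence theorems in the kernel regime have a rate given by the smallest eigenvalue of the initial Gram matrix [7]. For analytic activations in fixed dimension, that eigenvalue is exponentially small in a power of $m$ [9]. Theorem 3.5 does not depend on it.

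Since the flow eventually fits the noise, one may fear that the slope grows too fast for the network to generalize. It does not. Let $t_i$ be the first time at which $L\le i/m$, for $i=1,2,\dots$.

**Theorem 3.6 (near-minimax rate).** *Let $s>d/2$, $\sigma\in(0,1]$ and $\|f\|_{H^s}\le1$. Let the $x_j$ be independent and uniform, let $y_j=f(x_j)+\sigma\xi_j$, and suppose Assumption 3.1 holds. There is an absolute constant $C$ such that, for large $m$ and $N\ge m^C$, with probability $1-O(1/m)$, all $t_i$ are at most $m^C$ and*
$$\min_i\|u(t_i)-f\|^2\lesssim m^{-2s/(2s+d)}(\log m)^{10d+1}.$$

*Proof.* See Appendix C.

The power of $m$ is the minimax one [19]. The network, the flow and the $O(m)$ distinct checkpoints do not depend on $s$, so only the choice of a checkpoint is left to validation. Early stopping is known to be optimal for a suitably chosen fixed kernel [20]. Here the initial kernel is unsuitable, by Proposition 3.4, and training corrects it.

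## 4. Examples

We apply the theorems to spherical analogues of two test problems of [1].

### 4.1. Discontinuous function approximation

Let $f$ be the indicator of a spherical cap of angle $\vartheta\in(0,\pi)$. For $k\ge1$, $\|\Pi_kf\|$ is a positive multiple of $|C^{(d+1)/2}_{k-1}(\cos\vartheta)|$. Darboux's formula for Gegenbauer polynomials [21] gives
$$\|\Pi_kf\|^2=k^{-2}\big(c\cos^2(k\vartheta+\vartheta_0)+o(1)\big).$$
Consecutive Gegenbauer polynomials have no common zero, so Assumption 3.2 holds with $s=\frac12$. The rates are as follows.

| Trained besides the weights | Loss at time $T$ |
|---|---|
| nothing, or $\alpha$ only | at least $c(\log T)^{-2}$ |
| $\omega$ | $T^{-1/\max(3,\,d-1)}$, up to logarithms |
| $\alpha$ and $\omega$ | $T^{-1/\max(3,\,d/2)}$, up to logarithms |

For comparison, the ReLU kernel learns an indicator at the rate $T^{-1/(d+1)}$ [10], which is slower for $d\ge3$.

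### 4.2. Helmholtz equation

Let $u^*$ solve $(\Delta_{\mathbb S^d}+a)u^*=f$ with the same discontinuous $f$. The physics-informed loss satisfies $L\asymp\|u-u^*\|_{H^2}^2$. For $d\le8$, Theorem 3.3 shows that the $H^2$ error is $T^{-1/6}$ and the slope is $T^{1/3}$, both up to logarithms. With a frozen slope the error is at least $c(\log T)^{-5}$.

## 5. Summary

A conservation law forces the slope of a wide Kronecker network to follow the frequency that is being learned. From it we obtained the exact exponent of the loss, global convergence on noisy data, and a near-minimax error bound.

The results have limits. They concern one hidden layer, $K=1$, spherical inputs and paired initialization. The polynomial bounds on the width, and on the time in Theorems 3.5 and 3.6, have large exponents. Time means gradient flow time, not a number of iterations. Finally, the exact law (7) uses the error function, and we do not prove the scaling law for tanh.

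## Appendix A. Proof of Theorem 3.3

We begin with conventions that are also used in Appendix C. Let $\|y\|_\nu\lesssim1$, let $T$ be large, and put $\ell=\log T$ and $\varepsilon=T^{-C_1}$ with $C_1\ge4$. By (3), $\alpha,\omega\le T$ on $[0,T]$. Also $\int_0^T\|r\|_\nu<T^2$. Thus Lemma A.1 below applies on $[0,T]$ with $S=T^2$, and we work on its event. In particular $\|\dot h\|\le V+C\varepsilon$ and $\|h\|\le T$.

Let $\lambda_k,\lambda_k^-$ be as in Lemma A.2, and put $\Lambda_k=\alpha^2\mu_k^2\lambda_k$. These are the squared singular values of $A:\mathcal H\to L^2(\nu_0)$. Hence, for continuous $g$,
$$\|g\|_A^2:=\sum_k\frac{\|\Pi_kg\|^2}{\Lambda_k}=\inf\{\|h'\|^2:Ah'=g\}.$$
We use three inequalities:
$$|\langle r,g\rangle_\nu|\le\|\dot h\|\,\|g\|_A,\tag{A.1}$$
$$L-\tfrac12\|g-y\|_\nu^2\le\langle r,Ah-g\rangle_\nu+C\varepsilon,\tag{A.2}$$
$$\|\Pi_{>k}Ah\|_A\lesssim\omega\qquad\text{for }k\ge\omega.\tag{A.3}$$
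The first follows from (6), and the second from convexity and Lemma A.1(a). For the third, note that $A\mathcal N^{-1/2}$ has squared singular values $\alpha^2\mu_j^2\lambda_j^-$. By Lemma A.1(c),
$$\sum_j\frac{\|\Pi_jAh\|^2}{\alpha^2\mu_j^2\lambda_j^-}\le\langle h,\mathcal Nh\rangle\lesssim\omega^4 .$$
Lemma A.2(b) gives $\lambda_j^-\lesssim\lambda_j/\omega^2$ for $j\ge\omega$, and (A.3) follows.

*Proof of the theorem.* Take $C_1$ so large that $\varepsilon$ is negligible against the fixed powers of $T$ that occur below. Put $E_k=\frac12\|f-f_k\|^2\asymp\bar k^{-2s}$. Fix an integer $1\le\Omega\le T$. Let $t_*$ be the first time at which $L\le2E_\Omega$, or $T$ if that is earlier.

**Step 1: the trajectory is short.** We claim that, with $\Gamma=\Omega^{(1+\zeta)\chi}$,
$$-\langle r,Ah\rangle_\nu\le C(\Omega+\Gamma/\alpha)\|\dot h\|+C\varepsilon\qquad\text{for }t<t_*.\tag{A.4}$$
Let $k=\min(\lceil\omega\rceil,\Omega)$, so that $k\le2\omega$. By Lemma A.2(a) and the definition of $\chi$,
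$$\Lambda_j^{-1}\lesssim\alpha^{-2}\bar j^{\,d-1-2\rho}\le\alpha^{-2}\bar j^{\,2s+2(1+\zeta)\chi}\qquad(j\le k).\tag{A.5}$$
Hence $\|f_k\|_A\lesssim\Gamma/\alpha$.

If $L\ge E_k$, then (A.2) gives $-\langle r,Ah\rangle\le-\langle r,f_k\rangle+C\varepsilon$, and (A.1) gives (A.4).

If $L<E_k$, then $k<\Omega$ because $t<t_*$. So $k=\lceil\omega\rceil$ and $\|Ah-f\|\lesssim k^{-s}$. By (A.5), $\|\Pi_{\le k}Ah-f_k\|_A\lesssim\Gamma/\alpha$. Together with (A.3), this yields $\|Ah\|_A\lesssim\Omega+\Gamma/\alpha$, and (A.4) again follows from (A.1).

Lemma A.3 now gives
$$\max_{[0,t_*]}\|h\|\le R:=C\ell^4\Omega^\chi,\qquad\int_0^{t_*}V\,dt\lesssim\ell^8\Omega^\chi.\tag{A.6}$$

**Step 2: the speed is bounded below.** Fix $t<t_*$ and put $w_j=\bar j^{-2s}R^{-2}\ell^{-3}$.

Suppose first that $\Lambda_j>w_j$ for all $j\le\Omega$. Then $\|f_\Omega\|_A\lesssim R\ell^2$. By (A.1) and (A.2),
$$E_\Omega\le L-E_\Omega\le CR\ell^2\|\dot h\|+C\varepsilon .$$

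Otherwise, let $j\le\Omega$ be the first index with $\Lambda_j\le w_j$. Since $\Lambda_0\gtrsim1$, we have $j\ge1$. Since $\Lambda_{j-1}>w_{j-1}\ge T^{-C}$, the exponential bound in Lemma A.2(a) forces $j\lesssim\omega\ell$. Lemma A.2(c) then gives
$$0\le\log(\lambda_i/\lambda_{i+1})\lesssim\min(1,\ell^2/j)\qquad(j-1\le i\le2j).$$
Therefore $\Lambda_i\asymp w_j$ on the window $W=\{j,\dots,j+\lceil j/\ell^2\rceil\}$. The window has at least two elements, so Assumption 3.2 and (A.6) give
$$\|\Pi_Wf\|^2\gtrsim j^{-2s}\ell^{-2},\qquad\|\Pi_WAh\|^2\lesssim w_jR^2\le j^{-2s}\ell^{-3}.$$
Thus $\|\Pi_Wr\|^2\gtrsim j^{-2s}\ell^{-2}$, and
$$\|\dot h\|^2=\sum_i\Lambda_i\|\Pi_ir\|^2\gtrsim j^{-4s}R^{-2}\ell^{-5}.$$

In both cases $V\ge\ell^{-C}\Omega^{-2s-\chi}$. By (A.6), $t_*\le\ell^{C_2}\Omega^{2s+2\chi}$ for some constant $C_2$.

Given $1\le t\le T$, take $\Omega=\lfloor(t/(2\ell^{C_2}))^{1/(2s+2\chi)}\rfloor$. If $\Omega\ge1$, then $t_*<t$ and so $L(t)\le2E_\Omega$. If $\Omega=0$, we use $L(t)\le L(0)$. Either way,
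$$L(t)\le\ell^Ct^{-s/(s+\chi)}\qquad(1\le t\le T).\tag{A.7}$$

**Step 3: the lower bound.** Put $\Omega_T=T^{1/(2s+2\chi)}$. Applying (3) and (A.7) on dyadic time intervals gives $\int_0^TV\le\ell^C\Omega_T^\chi$. Hence, at time $T$,
$$\omega,\ \|h\|\le\ell^C\Omega_T^\chi,\qquad\alpha\le\ell^C\Omega_T^{\zeta\chi}.$$
For every $k$ we have $\|\Pi_{>k}Ah\|^2\le\|h\|^2\sup_{i>k}\Lambda_i$. If this is at most $E_k/2$, then $L(T)\gtrsim k^{-2s}$.

If $\chi=1$, take $k=\lceil\ell^2\omega\rceil$. The supremum is smaller than any power of $T$ by Lemma A.2(a), so $L(T)\gtrsim(\ell^2\omega)^{-2s}$. With the upper bound on $\omega$, this gives the lower bound on $L(T)$. With (A.7), it gives the lower bound on $\omega(T)$.

If $\chi>1$, then $d-1-2\rho=2s+2(1+\zeta)\chi$ and $d\ge2$. Lemma A.2(a) gives
$$\|h\|^2\sup_{i>k}\Lambda_i\le\ell^C(\Omega_T/k)^{2(1+\zeta)\chi}k^{-2s}.$$
Taking $k=\lceil\ell^{C_3}\Omega_T\rceil$ with $C_3$ large completes the proof. ∎

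**Lemma A.1 (finite width).** *Suppose Assumption 3.1 holds. Let $S\ge2$ and $0<\varepsilon\le\frac12$. Let $\tau$ be the supremum of the times $t$ such that $\alpha,\omega\le S$ on $[0,t]$ and $\int_0^t\|r\|_\nu\le S$. Suppose $N\ge(dS/\varepsilon)^C$, where $C$ depends only on $a$ and is absolute if $\mathcal D$ is the identity. On an event of probability at least $1-\varepsilon$ that does not depend on $y$, for all $t<\tau$ we have $\alpha,\omega\ge\frac12$ and:*

*(a) $\|\mathcal Du-Ah\|_\nu+\|\mathcal Du-Ah\|\le\varepsilon$;*

*(b) $\big|\,|\dot\theta|-\|\dot h\|\,\big|\le\varepsilon\|r\|_\nu$;*

*(c) both identities in (7) hold with error at most $\varepsilon$.*

*Proof.* We adapt the kernel stability argument of [7], treating the slope as an extra input. Write $\mathcal Du=\alpha U(\theta,\omega,x)$ and
$$\mathcal K_\theta(\omega',x';\omega,x)=\nabla_\theta U(\theta,\omega',x')\cdot\nabla_\theta U(\theta,\omega,x)=\frac1N\sum_iJ(\theta_i;\omega',x';\omega,x).$$
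Let $Z$ denote quantities of the form $(dS)^C$. For $\omega,\omega'\in[\frac12,S]$, the function $J$ and its derivatives of order at most three in $(\theta_i,\omega,\omega')$ are bounded by $Z(1+|\theta_i|)^C$. By (5), $\mathcal K=\mathbb E\,\mathcal K_{\theta(0)}$ is the kernel of $B_{\omega'}B_\omega^*$. Let $\mathcal E(t)$ be the $L^2((\nu+\nu_0)\otimes\nu)$ norm, in $(x',x)$, of
$$\sup_{\omega,\omega'\in[1/2,S]}\ \max_{j\le1}\big|\partial_{\omega'}^j(\mathcal K_{\theta(t)}-\mathcal K)\big| .$$

At time zero the kernel is an average of $N/2$ independent terms. The one-dimensional Sobolev inequality, applied in each slope, bounds the squared supremum by integrals of squared derivatives of order at most three. Hence $\mathbb E\,\mathcal E(0)^2\le Z/N$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$\mathcal E(0)^2\le\frac Z{\varepsilon N},\qquad\frac1N\sum_i(1+|\theta_i(0)|)^{2C}\le\frac Z\varepsilon .$$

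Consider the times $t<\tau$ up to which $\alpha,\omega\ge\frac12$ and $\mathcal E\le1$. There $|\dot\theta|\le Z\|r\|_\nu$, so $|\theta(t)-\theta(0)|\le Z$. The mean value theorem and Cauchy–Schwarz give
$$\mathcal E(t)\le\mathcal E(0)+\frac ZN\sum_i(1+|\theta_i(0)|)^C|\theta_i(t)-\theta_i(0)|\le E:=\frac Z{\sqrt{\varepsilon N}} .$$

Fix $\omega'\in[\frac12,S]$. The function $U(\theta(t),\omega',\cdot)-B_{\omega'}h(t)$ vanishes at $t=0$ because of the pairing. Its time derivative is
$$-\alpha\int(\mathcal K_{\theta(t)}-\mathcal K)(\omega',\cdot\,;\omega(t),x)\,r(x)\,d\nu(x).$$
So this function and its $\omega'$-derivative have $L^2(\nu+\nu_0)$ norm at most $S^2E$. Setting $\omega'=\omega(t)$ gives (a) with error $ZE$. It also gives
$$\big|\omega(1+\omega^2)\dot\omega-\langle\dot h,\mathcal Nh\rangle\big|+\big|\alpha\dot\alpha-\zeta\langle\dot h,h\rangle\big|\le ZE\|r\|_\nu,$$
which integrates to (c) with error $ZE$. All series converge because $\omega\le S$. Finally, $\big||\dot\theta|^2-\|\dot h\|^2\big|\le S^2E\|r\|_\nu^2$.

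For $N$ as stated, these bounds imply (a)–(c) and $\mathcal E\le\frac12$. Part (c) implies $\alpha^2,\omega^2\ge\frac12$. By continuity, the two provisional conditions never fail before $\tau$. ∎

**Lemma A.2 (spectrum).** *Let $p_{n,k}$ be the eigenvalue of the kernel $\kappa^n$ on harmonics of degree $k$. For $\omega\ge\frac12$ put*
$$\lambda_k=\sum_nb_nq^{2n}p_{n,k},\qquad\lambda_k^-=\sum_nn^{-1}b_nq^{2n}p_{n,k}.$$

*(a) $\lambda_k\gtrsim\bar k^{1-d}$ for $k\le2\omega$. For all $k$, $\lambda_k\lesssim\omega^2e^{-ck/\omega}$, and $\lambda_k\lesssim\bar k^{1-d}$ if $d\ge2$.*

*(b) $\lambda_k^-\lesssim\lambda_k/\min(\bar k,\omega)^2$.*

*(c) $0\le\log(\lambda_k/\lambda_{k+1})\lesssim\min\{1,\ \bar k/\min(\bar k,\omega)^2\}$.*

*Proof.* The Funk–Hecke formula, Rodrigues' formula and $k$ integrations by parts give $p_{n,k}=0$ for $k>n$, and otherwise
$$p_{n,k}=\frac{\Gamma(d)}{\Gamma(d/2)}\,\frac{n!\,\Gamma(n+d/2)}{(n-k)!\,\Gamma(n+k+d)}=p_{n,0}\prod_{i<k}\frac{n-i}{n+d+i},\qquad p_{n,0}\asymp n^{-d/2}.$$
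It follows that
$$p_{n,k}\lesssim n^{-d/2}e^{-\bar k^2/(8n)},\qquad p_{n,k}\gtrsim n^{-d/2}\ \ (n\ge\bar k^2),\qquad p_{n+2,k+1}\gtrsim p_{n,k}.$$

(a) For the lower bound, keep the terms $\bar k^2\le n\le4\bar k^2$, where $q^{2n}\gtrsim1$. For the exponential bound, use $q^{2n}\le e^{-n/(5\omega^2)}$ and $\frac n{10\omega^2}+\frac{k^2}{8n}\ge\frac{ck}\omega$. The last bound follows from $\sum_nn^{-(d+1)/2}e^{-\bar k^2/(8n)}\lesssim\bar k^{1-d}$.

(b) In the same way $\lambda_k^-\lesssim\bar k^{-1-d}$, which proves the claim for $k\le\lceil\omega\rceil$. The ratio $\lambda_k^-/\lambda_k$ is the mean of $1/n$ under the weights $b_nq^{2n}p_{n,k}$. Passing from $k$ to $k+1$ multiplies these weights by $(n-k)_+/(n+d+k)$, which is nondecreasing in $n$. By Chebyshev's association inequality, the ratio is nonincreasing in $k$. This covers larger $k$.

(c) The same factor gives $1\ge\lambda_{k+1}/\lambda_k\ge1-(2k+d)\lambda_k^-/\lambda_k$. Shifting $n$ to $n+2$ gives $\lambda_{k+1}\gtrsim\lambda_k$. Combine these with (b). ∎

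**Lemma A.3 (length).** *Under the conventions of this appendix, let $t_*\le T$ and $X=1+\max_{[0,t_*]}\|h\|$. Then $\int_0^{t_*}V\lesssim\ell^4X$. If (A.4) holds for some numbers $\Omega\ge1$ and $\Gamma\ge0$, then also $X\lesssim\ell^4(\Omega+\Gamma^{1/(1+\zeta)})$.*

*Proof.* Cover the range of $(\log\omega,\log\alpha)$ by $O(\ell^3)$ closed rectangles of size $\ell^{-1}\times1$. Fix a rectangle that is visited. Let $I\subset[0,t_*]$ be the set of times spent in it, and let $t'=\max I$. For $t\in I$ define
$$h'_n=\frac{\alpha(t')}{\alpha(t)}\Big(\frac{q(t')}{q(t)}\Big)^nh_n(t')\quad\text{for }n\le C\ell\,\omega(t')^2,\qquad h'_n=0\quad\text{otherwise}.$$
By (4), $|\log q(t')-\log q(t)|\lesssim1/(\ell\,\omega(t')^2)$, so $\|h'\|\lesssim X$.

The difference $A(t')h(t')-A(t)h'$ consists of the discarded terms. The addition theorem gives $\|\mathcal D\tilde x^{\otimes n}\|^2=\sum_k\mu_k^2d_kp_{n,k}\lesssim n^{2\rho}$. So this difference is uniformly at most $T^{-2}$ if $C$ is large. Now (A.2), with $g=A(t)h'$, gives
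$$L(t)-L(t')\le CXV(t)+CT^{-2}.$$

We integrate as in Łojasiewicz's length argument. At the times $t\in I$ with $L(t)-L(t')\ge1/T$,
$$V=\frac{-\dot L}{V}\lesssim X\,\frac{-\dot L}{L-L(t')} .$$
These times contribute $O(X\ell)$ to $\int V$. The other times in $I$ lie in an interval over which $L$ drops by at most $1/T$, so by (3) they contribute at most $1$. Summing over the rectangles proves the first claim.

For the second claim put $w=(1+\|h\|^2)^{1/2}$. The left side of (A.4) equals $w\dot w$, and $\alpha\asymp w^\zeta$ by Lemma A.1(c). Thus
$$\frac d{dt}w^{2+\zeta}\le C(\Omega X^\zeta+\Gamma)\|\dot h\|+CX\varepsilon .$$
Integrating and using the first claim gives $X^{2+\zeta}\lesssim(\Omega X^\zeta+\Gamma)\ell^4X$, which implies the bound. ∎

## Appendix B. Proof of Theorem 3.5

*Proof.* All constants here are absolute. Let $s_1(\omega)\ge\dots\ge s_m(\omega)$ be the singular values of $B_\omega:\mathcal H\to L^2(\nu)$. Their squares are the eigenvalues of the matrix
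$$G_{ij}=\frac1m\sum_nb_nq^{2n}\kappa(x_i,x_j)^n .$$
For $\omega\ge\frac12$ we have $s_1^2\ge G_{11}\ge1/(4m)$, and
$$\|\partial_\omega B_\omega\|^2\le\omega^{-6}\sum_nn^2b_nq^{2n}\le C.$$
By Markov's inequality, with probability at least $1-\eta/3$ we have $\|y\|_\nu\le3M$, and hence $\|r\|_\nu\le3M$ at all times.

We work on the event of Lemma A.1, with $S$ and $\varepsilon$ chosen at the end. We show that for some $\gamma=M^{-O(1)}\le1$,
$$\|B_\omega^*r\|\ge4\gamma\|r\|_\nu\qquad(t<\tau).\tag{B.1}$$

**Large slopes.** Let $n$ be the least odd integer with $n\ge4\delta^{-2}\log(2m)$. The matrix $(\kappa(x_i,x_j)^n)$ has unit diagonal and off-diagonal entries in $[0,1/(2m)]$. Its eigenvalues are therefore at least $\frac12$. All terms of $G$ are positive semidefinite. For $\omega\ge\sqrt n$ we have $q^{2n}\ge1/e$, so $s_m^2\ge b_n/(2em)$, and (B.1) holds.

**Small slopes.** For $\omega\le\sqrt n$, Lemma A.1(c) gives $\|h\|^2\le2n^2$ and $\alpha^2\le4n^2$. Thus $\|\alpha h\|\le R:=3n^2$.

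Let $\gamma_0=\delta^2/(73m)$, let $0<z<1/(2\sqrt m)$, and put $z'=z^2\gamma_0^3/(6M)$. Choose a deterministic grid of at most $M^{O(1)}z^{-2}$ points in $[\frac12,\sqrt n]$, such that every $\omega$ in this interval has a grid point $\omega'$ with $\|B_\omega-B_{\omega'}\|\le z'$.

Call a grid point degenerate if $s_m(\omega')\le z\gamma_0^3$. Since $s_1>z$, Lemma B.1 shows that at such a point at least three singular values lie in $(z\gamma_0^3,z]$. Let $P'$ project onto three corresponding singular vectors in $L^2(\nu)$. The three coordinates of $P'y$ are independent Gaussians of variance $\sigma^2/m$. Therefore
$$\mathbb P\big(\|P'y\|_\nu\le4zR\big)\le(4zR\sqrt m/\sigma)^3 .$$
The sum of these probabilities over the grid is at most $M^{O(1)}z$. Fix $z=M^{-O(1)}$ so that it is at most $\eta/3$, and suppose that none of these events occurs.

Let $\omega'$ be the grid point of the current slope. If it is not degenerate, then $s_m(\omega)\ge z\gamma_0^3/2$. If it is degenerate and $\varepsilon\le z$, then Lemma A.1(a) gives
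$$\|P'r\|_\nu\ge4zR-(z+z')R-\varepsilon\ge z .$$
Consequently
$$\|B_\omega^*r\|\ge z^2\gamma_0^3-3Mz'=3Mz'\ge z'\|r\|_\nu .$$
This proves (B.1), with $\gamma$ independent of $S$ and $\varepsilon$.

**Conclusion.** Take $\varepsilon=\min(z,\gamma,\eta/3)$ and $S=4M/\gamma^2$. Since $\alpha\ge\frac12$, (B.1) and Lemma A.1(b) give $V\ge\gamma\|r\|_\nu$. For $t<\tau$, as long as $r\ne0$,
$$\frac d{dt}\|r\|_\nu=-\frac{V^2}{\|r\|_\nu}\le-\gamma V\le-\gamma^2\|r\|_\nu .$$
Hence $\int_0^\tau\|r\|_\nu\le3M/\gamma^2<S$ and $\alpha,\omega\le1+3M/\gamma<S$. So $\tau=\infty$, and $L(t)\le L(0)e^{-2\gamma^2t}$ for all $t$. ∎

**Lemma B.1 (no spectral gaps).** *For $\omega\ge\frac12$ and $1\le j<m$, we have $s_{j+1}\ge\dfrac{\delta^2}{73m}\,s_j$.*

*Proof.* By induction we may assume $s_j>0$. Put $\beta=s_{j+1}/s_j$, and let $P$ be the orthogonal projector onto the first $j$ eigenvectors of $G$. Since $\operatorname{tr}P\le m-1$, some index $i$ has $P_{ii}\le1-1/m$. Let $F$ be the diagonal matrix with entries $\kappa(x_i,x_l)$, $1\le l\le m$.

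The vector $e=(0,\dots,0,\sqrt2)$ satisfies $e\cdot\tilde x=1$. Hence $FB_\omega h=B_\omega h'$, where $h'_1=0$ and
$$h'_{n+2}=\sqrt{b_n/b_{n+2}}\;q^{-2}\,h_n\otimes\tilde x_i\otimes e,\qquad\|h'\|\le18\|h\| .$$
A unit vector in the range of $P$ equals $B_\omega h$ for some $\|h\|\le1/s_j$. Also $\|(I-P)B_\omega\|=s_{j+1}$. Since $F$ is symmetric, it follows that
$$\|FP-PF\|=\|(I-P)FP\|\le18\beta .$$

The $(i,l)$ entry of $FP-PF$ is $|x_i-x_l|^2P_{il}/4$. Bounding the norm of the $i$-th row gives
$$\frac{P_{ii}}m\le P_{ii}(1-P_{ii})=\sum_{l\ne i}P_{il}^2\le\Big(\frac{72\beta}{\delta^2}\Big)^2 .$$
The diagonal of $G$ is constant, so $G_{ii}\ge s_1^2/m$. Moreover $G\preceq s_1^2P+s_{j+1}^2I$. Therefore $1/m\le P_{ii}+\beta^2\le m(73\beta/\delta^2)^2$, which is the claim. ∎

## Appendix C. Proof of Theorem 3.6

*Proof.* Since $s>d/2$, $f$ is bounded. With probability $1-O(1/m)$, the inputs are $m^{-3}$-separated and $\|y\|_\nu\lesssim1$. Theorem 3.5 with $\eta=1/m$ then gives $L(T)\le1/m$ for $T=m^C$ with $C$ absolute. So all $t_i\le T$. We adopt the conventions of Appendix A with this $T$ and $C_1=4$. Put
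$$\Omega=\lceil m^{1/(2s+d)}\rceil,\qquad k_*=\lfloor m^{2/(3d)}\rfloor,\qquad\mathcal L(g)=\tfrac12\|g-y\|_\nu^2 .$$
The ratio $k_*/\Omega$ grows like a positive power of $m$.

**Sampling.** With probability $1-O(1/m)$, for all $1\le k\le k_*$ and $g\in\mathcal P_k$,
$$\|g\|\le2\|g\|_\nu,\qquad|\langle\xi,g\rangle_\nu|\lesssim\sqrt{\ell k^d/m}\,\|g\|_\nu,\qquad\|f-f_k\|_\nu\lesssim k^{-s}.\tag{C.1}$$

The first bound uses the matrix Chernoff inequality [22]. It states that the average of $m$ independent positive semidefinite $n\times n$ matrices, each of mean $I$ and norm at most $n$, has an eigenvalue below $\frac12$ with probability at most $ne^{-m/(8n)}$. We apply it to the empirical Gram matrix of an orthonormal basis of $\mathcal P_{k_*}$. Here $n\lesssim m^{2/3}$, and the addition theorem gives the norm bound.

The second is a tail bound for a chi-square variable with $O(k^d)$ degrees of freedom. The third is Bernstein's inequality for $(f-f_k)^2$, which has mean at most $k^{-2s}$ and is bounded by $\sum_{j>k}d_j\bar j^{-2s}\lesssim k^{d-2s}$. For both we take a union bound over $k$.

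**Error at a given slope.** Suppose that at some time $t\le T$ we have $L\le\mathcal L(f_k)+1/m$, where $k\ge1$. Let $\max(\omega,k)\le\bar\omega\le k_*/\ell^2$. We claim that
$$\|Ah-f_k\|^2\lesssim k^{-2s}+\ell^{2d+1}\bar\omega^d/m .\tag{C.2}$$
Let $k'=\lfloor\ell^2\bar\omega\rfloor$ and $g=\Pi_{\le k'}Ah$. By the addition theorem and Lemma A.2(a),
$$\sup|Ah-g|\le\|h\|\Big(\sum_{j>k'}d_j\Lambda_j\Big)^{1/2}\le\frac1m .$$
Hence $\mathcal L(g)\le\mathcal L(f_k)+C/m$. Expanding the squares gives
$$\tfrac12\|g-f_k\|_\nu^2\le\langle f-f_k+\sigma\xi,\ g-f_k\rangle_\nu+C/m ,$$
and (C.1) yields (C.2).

**The slope does not overshoot.** Let $i$ be the least integer with $i/m>\mathcal L(f_\Omega)$, and put $t_*=t_i$. We verify (A.4) with $\Gamma=0$. For $t<t_*$ let $k=\min(\lceil\omega\rceil,\Omega)$. For $j\le k$, Lemma A.2(a) gives $\Lambda_j^{-1}\lesssim\bar j^{\,d-1}\le\bar j^{\,2s}$. Hence $\|f_k\|_A\lesssim1$.

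If $L\ge\mathcal L(f_k)$, then (A.4) follows from (A.1) and (A.2).

Otherwise $k=\lceil\omega\rceil<\Omega$, so $k^d/m\le k^{-2s}$. Then (C.2) with $\bar\omega=k$ gives
$$\|\Pi_{\le k}Ah-f_k\|_A^2\lesssim\ell^{2d+1}\lesssim\Omega^2 .$$
With (A.3) we obtain $\|Ah\|_A\lesssim\Omega$, and (A.4) follows from (A.1).

Lemma A.3 now gives $\omega(t_*)\le1+\int_0^{t_*}V\le C\ell^8\Omega$. Apply (C.2) at time $t_*$, with $k=\Omega$ and $\bar\omega=C\ell^8\Omega$. Together with Lemma A.1(a), this gives
$$\|u(t_*)-f\|^2\lesssim\Omega^{-2s}+\ell^{10d+1}\Omega^d/m\lesssim m^{-2s/(2s+d)}(\log m)^{10d+1}.\qquad∎$$

## Appendix D. Proof of Proposition 3.4

*Proof.* Call the activation $\psi$. We use Bernstein's theorem [23, Theorem 8.2]. A function that is holomorphic and bounded by $1$ in the Bernstein ellipse of parameter $b>1$ lies within $2b^{-k}/(b-1)$ of a polynomial of degree $k$ on $[-1,1]$. After rescaling, for $R\ge1$ both $\psi$ and $\psi'$ lie within $CRe^{-ck/R}$ of polynomials of degree $k-1$ on $[-R,R]$.

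Put $R_i=1+|v_i(0)|$ and $e_k^2=\frac1N\sum_iR_i^2e^{-2ck/R_i}$. Splitting at $R_i=\sqrt k$ shows that $\mathbb E\,e_k^2\le Ce^{-c\sqrt k}$. For $k=\lceil C\log^2T\rceil$, we therefore have $e_k\le T^{-3}$ with probability at least $1-1/T$.

Let $\delta_i=|\theta_i(t)-\theta_i(0)|$. By (3), $\sum_i\delta_i^2\le T^2$ and $|\alpha|\le2T$. By the pairing,
$$u=\frac\alpha{\sqrt N}\sum_i\big[c_i\psi(v_i\cdot\tilde x)-c_i(0)\psi(v_i(0)\cdot\tilde x)\big].$$
If $\delta_i\le1$, write the bracket as the integral of its derivative along the segment from $\theta_i(0)$ to $\theta_i$. Replacing $\psi$ and $\psi'$ by their approximants shows that it lies within $C\delta_iR_ie^{-ck/R_i}$ of $\mathcal P_k$. If $\delta_i>1$, the bracket is bounded by $C\delta_i^2$. By Cauchy–Schwarz, the uniform distance from $u$ to $\mathcal P_k$ is at most
$$CT\big(Te_k+T^2/\sqrt N\big)\le C/T .$$

In the setting of Theorem 3.3, we have $L\gtrsim\|u-\mathcal D^{-1}f\|^2$ and $\|\Pi_{>k}\mathcal D^{-1}f\|^2\gtrsim k^{-2s-2\rho}$. The last claim follows. ∎
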